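\documentclass[11pt]{scrartcl}
\usepackage[a4paper, total={16cm, 24cm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\PAV}{\mathrm{PAV}}
\renewcommand*{\le}{\leqslant}
\renewcommand*{\ge}{\geqslant}

\title{Core Stability in Approval-Based Apportionment by a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a party-approval election, each voter approves a set of parties, and each party may win any number of the available seats. Brill, G\"olz, Peters, Schmidt-Kraepelin, and Wilker proved that Proportional Approval Voting (PAV) always selects a core-stable committee in such elections. We give a one-paragraph proof of their theorem. The shortest earlier proofs that we know of combine two counting arguments, linked by a committee with one seat too many. Ours is a single count, which adapts a sum over swaps that Peters used for small committees of individual candidates. It needs no lemma and no enlarged committee. The same count recovers two further known facts about party-approval elections: PAV is core stable under the Droop quota, and local search finds a core-stable committee in time polynomial in the numbers of voters, parties, and seats.
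\end{abstract}

\section{Introduction}

A legislature is proportional if every group of voters has an influence that matches its size. When each voter supports one party, this ideal is the subject of classical apportionment theory \citep{BY82}. \citet{BGP24} extended that theory to \emph{party-approval elections}, where a voter may support several parties and cares about the total number of seats they win.

A demanding test of proportionality in this setting is \emph{core stability} \citep{ABC17}. It asks that no group could take its proportional share of the seats and fill them so that all its members are better off. The main theorem of \citet{BGP24} says that \emph{Proportional Approval Voting (PAV)}, a rule due to \citet{Thi95}, passes this test in every party-approval election. In this paper, we derive the theorem directly from the definitions by one count.

\subsection{Related Work}

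Exchanging one committee member for another has long been the standard way to analyze PAV. \citet{ABC17} use such swaps to establish extended justified representation, and \citet{AEH18} average over swaps to obtain the same guarantee by local search. For party-approval elections, \citet{GY26} show that PAV is Lindahl priceable, a property that implies core stability.

For elections over individual candidates, PAV can fail core stability \citep{ABC17}. \citet{BGP26} recently proved that the core is nevertheless always nonempty, using a new rule based on harmonic entropy. That result covers a larger domain and takes considerably more work.

\subsection{Relation to Other Proofs}
\label{sec:relation}

The proof of \citet{BGP24} has two stages. Suppose that $n$ voters elect a committee $W$ with $k$ seats, and that a group $S$ prefers a committee $T$ which it can afford. A first count, over the seats of $T$, finds a party whose addition to $W$ raises the PAV score by at least $n/k$. A second count, over the $k+1$ seats of the enlarged committee, finds a seat whose removal costs at most $n/(k+1)$.

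Later treatments keep both counts and state the link between them as a property of its own, \emph{bounded PAV improvement} \citep{GY26}; see also \citet[Proposition~3.3 and Theorem~4.1]{BGP26}. The shortest route we know takes the brief proof of this property by \citet[Lemma~2.2]{NT26} and follows it with the count over $T$.

The argument closest to ours concerns a different theorem. \citet[Theorem~4.1]{Pet25} shows that PAV is core stable in elections over individual candidates if $k\le 7$. He sums the change in score over all swaps between $W\setminus T$ and $T\setminus W$, evaluates the sum voter by voter, and bounds members and nonmembers of $S$ separately. We take this scheme from him. His bound for members is checked by computer enumeration and fails for $k=8$; for deviations disjoint from $W$, he refers to the proof of \citet{BGP24}.

\subsection{Contributions}

Our observation is that the scheme of \citet{Pet25} needs no enumeration, and works for every $k$, once \emph{all} seats of $W$ and $T$ take part in the swaps. The numbers of gaining and losing swaps then absorb the denominators of the PAV score, leaving two integer bounds. We may use all seats because parties can be elected repeatedly, which is also the feature that \citet{BGP24} exploit.

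This yields the full theorem, for any tiebreaking, with one count in place of two. The proof does without committees of size $k+1$, without choosing a party to add or a seat to remove, and without an intermediate property. The earlier proofs are already short and ultimately rest on the same swaps, so the saving lies more in structure than in length. The theorems themselves are not new.

\section{The Model}

We use the notation of \citet{BGP24}. A \emph{party-approval election} $(N,P,A,k)$ has voters $N=\{1,\dots,n\}$, a finite set $P$ of parties, a nonempty ballot $A_i\subseteq P$ for each voter $i$, and a number $k\ge 1$ of seats to fill. A \emph{committee} $W$ is a multiset of parties. We call its elements, counted with multiplicity, its \emph{seats}, and write $|W|$ for their number. The \emph{utility} $u_i(W)$ of voter $i$ is the number of seats of $W$ whose party lies in $A_i$. The \emph{quota} of a group $S\subseteq N$ is $q(S)=\lfloor k|S|/n\rfloor$.

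\begin{definition}
A group $S\subseteq N$ \emph{prefers} a committee $T$ to a committee $W$ if $u_i(T)>u_i(W)$ for all $i\in S$. A committee $W$ of size $k$ is \emph{core stable} if $|T|>q(S)$ whenever a nonempty group $S$ prefers $T$ to $W$. These committees form the \emph{core}.
\end{definition}

\section{Proving Core Stability via a Single Count}

\subsection{Preliminaries}

Let $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$. The \emph{score} of voter $i$ under $W$ is $H_{u_i(W)}$. PAV selects a committee of size $k$ that maximizes $\PAV(W)=\sum_{i\in N}H_{u_i(W)}$.

A \emph{swap} turns $W$ into $W-\{p\}+\{p'\}$, where $p$ holds a seat in $W$ and $p'$ is any party. We allow $p'=p$. The result is always a committee of the same size as $W$.

\subsection{Every PAV Committee Is Core Stable}

\begin{theorem}[\citealp{BGP24}]
\label{thm:main}
In every party-approval election, each committee of size $k$ with maximum PAV score is core stable. In particular, the core is nonempty.
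\end{theorem}

\begin{proof}
Let $W$ be such a committee, and let a nonempty group $S$ prefer a committee $T$ of size $t$. Consider all $kt$ swaps of one seat of $W$ for one seat of $T$, each applied to $W$, and let $D$ be the sum of the resulting changes in PAV score. For a voter $i$ with $u=u_i(W)$ and $v=u_i(T)$,
\[
u(t-v)\text{ swaps lower her score by }\frac1u,
\qquad
(k-u)v\text{ swaps raise it by }\frac1{u+1},
\]
and the rest leave it unchanged. (If $u=0$, no swap lowers it.) Her losses thus total at most $t-v$, so she contributes at least $-t$ to $D$. If $i\in S$, then $v\ge u+1$, so her gains total at least $k-u$, and she contributes at least $(k-u)-(t-v)\ge k+1-t$. Summing over voters,
\begin{equation}
\label{eq:count}
D\ge (k+1)|S|-tn.
\end{equation}
Since $W$ is optimal, $D\le 0$, and hence $t\ge (k+1)|S|/n>q(S)$.
\end{proof}

The count is easy to see when the swaps are arranged in a table.

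\begin{example}
Let $W=\{a,a,c,c,d\}$ and $T=\{a,b,b,c\}$, and consider a voter who approves $\{a,b\}$. Here $k=5$, $t=4$, $u=2$, and $v=3$. Her score changes as follows.
\[
\begin{array}{lcccc}
\toprule
 & \text{add } a & \text{add } b & \text{add } b & \text{add } c\\
\midrule
\text{remove } a & 0 & 0 & 0 & -1/2\\
\text{remove } a & 0 & 0 & 0 & -1/2\\
\text{remove } c & 1/3 & 1/3 & 1/3 & 0\\
\text{remove } c & 1/3 & 1/3 & 1/3 & 0\\
\text{remove } d & 1/3 & 1/3 & 1/3 & 0\\
\bottomrule
\end{array}
\]
She gains one point in each of the $k-u=3$ rows that she does not approve, and loses one point in the $t-v=1$ column that she does not approve. \qed
\end{example}

\begin{remark}
The last line of the proof excludes every deviation with $|T|<(k+1)|S|/n$. This is core stability under the \emph{Droop quota}, a strengthening noted by \citet{BGP24}. Moreover, optimality enters only through $D\le0$, so it suffices that no single swap improves $W$.
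\end{remark}

\begin{remark}
If each candidate can be elected only once, the proof applies unchanged when $T\cap W=\emptyset$. This recovers the result of \citet{BGP24} on disjoint objections. If $T$ and $W$ overlap, the shared candidates cannot be swapped in. A member of $S$ may then approve fewer than $u+1$ of the remaining columns, and the bound on her gains is lost.
\end{remark}

\section{Computational Aspects}

Maximizing the PAV score is NP-hard in party-approval elections, but the local search of \citet{AEH18} finds a core-stable committee efficiently. Both facts are due to \citet{BGP24}, who prove the second by a separate analysis with three cases. It also follows from bounded PAV improvement \citep{GY26}. Here we read it off from \eqref{eq:count}, whose derivation is valid for every committee $W$ of size $k$.

\begin{theorem}[\citealp{BGP24}]
In a party-approval election, a core-stable committee can be found in time polynomial in $n$, $|P|$, and $k$.
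\end{theorem}

\begin{proof}
Start with any committee of size $k$. While some swap raises the PAV score by at least $n/k^2$, perform it. Scores lie between $0$ and $nH_k$, so at most $k^2H_k$ swaps are performed. Each round examines at most $k|P|$ committees. Their scores are integer multiples of $1/k!$ and can be computed exactly in polynomial time.

Let $W$ be the final committee, and suppose that a nonempty group $S$ prefers a committee $T$ of size $t\le q(S)$. Then $t\ge1$ and $|S|\ge tn/k$, so \eqref{eq:count} gives $D\ge tn/k$. One of the $kt$ swaps therefore raises the score by at least $n/k^2$, contradicting termination.
\end{proof}

\section{Discussion}

We have obtained the core stability of PAV in party-approval elections from one sum over swaps. The argument shows the two roles of the harmonic weights. They are small enough that no voter loses more than one point in a column, and large enough that a deviating voter gains a full point in every row she does not approve. The party structure is needed only to ensure that every cell of the table is a feasible committee.

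\end{document}
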